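\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large\textbf{Optimal estimation of the tail index and the proportional hazard premium under dependent censoring}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\smallskip

\noindent Premium estimators for censored heavy-tailed claims assume that losses are independent of the limits which censor them. We only assume independence within groups, such as cedents, whose loss and limit distributions are unknown and related in an unspecified way. For $K$ groups of $m$ claims, the minimax rate for the tail index and for the proportional hazard premium of high layers is shown to be
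\[
K^{-s/(1+2s)}+\bigl(m\min\{m,\log K\}\bigr)^{-\kappa s/(1+s)},
\]
for all $K\geq2$ and $m\geq1$, where $s$ is the second-order parameter. With the usual censored data, $\kappa$ equals the worst-case proportion $p$ of uncensored claims. It becomes $p/(1-p)$ if the limits of uncensored claims are also recorded. We also obtain an automatic choice of threshold, and confidence bands that are valid for all censoring distributions.

\section{\textbf{Introduction}}

\noindent Let $X_{ij}\geq0$, $1\leq i\leq K$, $1\leq j\leq m$, be the losses of a portfolio made of $K$ groups, and let $Y_{ij}\in[0,\infty]$ be the limits which censor them. Group $i$ has its own pair $(F_i,G_i)$ of cumulative distribution functions (cdf's), possibly with atoms. These pairs are not observed and are drawn independently from an unknown law $Q$. Given the pairs, all losses and limits are independent, with $X_{ij}\sim F_i$ and $Y_{ij}\sim G_i$. We consider two ways of collecting the data.
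\begin{itemize}
\item \emph{Scheme I:} one observes $Z_{ij}:=\min(X_{ij},Y_{ij})$ and $\delta_{ij}:=\mathbf{1}\{X_{ij}\leq Y_{ij}\}$.
\item \emph{Scheme II:} one also observes $Y_{ij}$, as is possible with policy limits.
\end{itemize}
A cdf is identified with its measure, $\oF:=1-F$, and $\oH_i:=\oF_i\oG_i$. The portfolio loss has cdf $F:=\E F_1$. We wish to estimate its tail index $\gamma$ and the proportional hazard premium (PHP) of Wang (1996) for the layer above a retention $R$,
\[
\Pi_\rho(R):=\int_R^\infty\bigl(\oF(x)\bigr)^{1/\rho}dx,\qquad\rho\geq1.
\]

\noindent If $Q$ is a point mass, losses and limits are independent. Soltane, Meraghni and Necir (2016) estimated the PHP in that case. They evaluate the Kaplan--Meier (1958) estimator at a high threshold and extrapolate as in Weissman (1978), using the adapted Hill estimator of Beirlant et al.\ (2007) and Einmahl et al.\ (2008). Recent work, such as Bladt and Rodionov (2023) and Necir et al.\ (2026), keeps the independence assumption. In insurance it is doubtful, since a cedent sets its limits with some knowledge of its own risks.\smallskip

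\noindent Without independence, $F$ is not identified from single claims (Tsiatis, 1975; Peterson, 1976), and the usual tail estimators may be inconsistent (Stupfler, 2019). The classical remedies specify a copula (Zheng and Klein, 1995) or a frailty model (Huang and Wolfe, 2002). Here the dependence created by the groups is not modelled. To speak of rates, we only bound the amount of censoring: for some $0<p<1$ and $A\geq1$, almost surely,
\begin{equation}
\oF_1(x)\leq A\,\oH_1(x)^p\quad\text{for all }x\geq0.\label{C}
\end{equation}
For continuous cdf's, this holds with $A=1$ if, in every group and at every level, a proportion at least $p$ of the claims is uncensored. For independent losses and limits with tail indices $\gamma_1$ and $\gamma_2$, it holds for any $p<\gamma_2/(\gamma_1+\gamma_2)$. We set
\[
N:=m\min\{m,\log(eK)\},\qquad
\kappa:=\begin{cases}p&\text{in Scheme I,}\\ p/(1-p)&\text{in Scheme II.}\end{cases}
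\]
We prove that dependent censoring can hide a mass of order $N^{-\kappa}$ of the loss distribution, and no more. This gives the minimax rates for $\gamma$ and $\Pi_\rho(R)$. We know of no earlier optimality result for extreme values under dependent censoring.\smallskip

\noindent Our estimator starts from nonnegative measures $\omega_1,\dots,\omega_m$ and a number $u_0\in[0,1]$ computed within each group. We drop the index $i$, write $\langle z\rangle$ for the unit mass at $z$, and denote the total mass of $\omega_r$ by $u_r$. In Scheme I, list the claims as $z_1\geq\dots\geq z_m$, censored claims first in case of ties, with indicators $\delta_{(1)},\dots,\delta_{(m)}$. For $n=1,\dots,m$, define recursively
\begin{equation}
\begin{split}
\omega_r^{(n)}&:=\Bigl(1-\frac{\delta_{(n)}}{n-r}\Bigr)\omega_r^{(n-1)},\qquad1\leq r<n,\\
\omega_n^{(n)}&:=\frac{\delta_{(n)}}{n}\Bigl(\langle z_n\rangle+\sum_{r=1}^{n-1}\frac{r}{n-r}\,\omega_r^{(n-1)}\Bigr),
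\end{split}\label{rec}
\end{equation}
and put $\omega_r:=\omega_r^{(m)}$ and $u_0:=1-\sum_{r\geq1}u_r$. In Scheme II, let $n_Y(x):=\#\{j:Y_j\geq x\}$, let $j^*$ be the first index with the largest limit, and put
\[
\omega_r:=\frac1r\sum_{j=1}^m\delta_j\mathbf{1}\{n_Y(Z_j)=r\}\langle Z_j\rangle,\qquad u_0:=1-\delta_{j^*}.
\]
Fix an even integer $q\geq2$ and $0<\eta<1/2$, and let
\[
D:=1+\Bigl\lfloor\frac1q\min\Bigl\{\frac m2,\frac\eta3\log K\Bigr\}\Bigr\rfloor,\qquad d:=q(D-1),\qquad\Delta:=\frac{4qD}{m}.
\]
With $T_D$ the Chebyshev polynomial of degree $D$ and $b_{m,r}(v):=\binom mrv^r(1-v)^{m-r}$, define the coefficients $\beta_r$ by
\[
\varphi(v):=\frac{1-T_D(1-2v/\Delta)}{2D^2v/\Delta},\qquad P(v):=(1-v)^{m-d}\varphi(v)^q=\sum_{r=0}^m\beta_rb_{m,r}(v).
\]
Restoring the group index, we estimate $\oF(x)$, and a bound on the bias of that estimate, by
\[
\hS(x):=\frac1K\sum_{i=1}^K\sum_{r=1}^m(1-\beta_r)\,\omega_{ir}\bigl((x,\infty)\bigr),\qquad
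\widehat\eps:=\frac1K\sum_{i=1}^K\sum_{r=0}^d(\beta_r+e^{-d})\,u_{ir}.
\]

\noindent The $\omega_r$ play the part of frequency counts in the unseen species problem (Good and Toulmin, 1956). The use of Chebyshev weights, and of moment matching for lower bounds, comes from that literature, in particular from Wu and Yang (2019). Closest to our setting is work on treatment effects with many small strata. Lee and Weidner (2021) derive bounds from polynomial weights, while Zeng et al.\ (2024) and Tan and Syrgkanis (2026) obtain minimax rates when observation probabilities stay away from zero. That condition fails in the tail. For the bias and the jackknife of Kaplan--Meier integrals, see Stute (1994) and Stute and Wang (1994). Two further ingredients are needed here: the splitting \eqref{rec} of the Kaplan--Meier measure, and a construction which hides a change of the entire tail, including its index.\smallskip

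\noindent The results are stated in Section \ref{sec2}, illustrated in Section \ref{sec3} and proved in Section \ref{sec4}. The two ingredients just mentioned are established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Uniform rates require a uniform second-order condition, and we use that of Hall and Welsh (1984). Fix $B>0$ and $0<\gamma_-<\gamma_+<1/\rho$. For $s>0$, let $\mathcal F(s)$ be the set of cdf's $F$ such that, for some $\gamma\in[\gamma_-,\gamma_+]$ and $c\in[1/2,2]$,
\begin{equation}
\bigl|c^{-1}x^{\alpha}\oF(x)-1\bigr|\leq Bx^{-s\alpha}\quad\text{for }x\geq1,\qquad\alpha:=1/\gamma.\label{Hall}
\end{equation}
Let $\mathcal Q$ be the set of laws $Q$ that satisfy \eqref{C} and have $F\in\mathcal F(s)$. No regular variation is required of the $F_i$ or the $G_i$.\smallskip

\noindent A pair $\widehat c>0$, $\widehat\alpha\in[1/\gamma_+,1/\gamma_-]$ yields the estimators
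\[
\widehat\gamma:=1/\widehat\alpha,\qquad\widehat\Pi_\rho(R):=\frac{\rho R}{\widehat\alpha-\rho}\bigl(\widehat c\,R^{-\widehat\alpha}\bigr)^{1/\rho}.
\]
For a tail level $0<a\leq1$, with threshold $h:=a^{-\gamma}$, we measure their errors by
\[
\mathcal E_a(R):=\min\Bigl\{1,\frac{|\log(\widehat\Pi_\rho(R)/\Pi_\rho(R))|}{1+\log(R/h)}\Bigr\},\qquad
\mathcal L_a:=|\widehat\gamma-\gamma|+\sup_{R\geq h}\mathcal E_a(R).
\]
The optimal level turns out to be
\begin{equation}
a:=\max\bigl\{K^{-1/(1+2s)},\ N^{-\kappa/(1+s)}\bigr\}.\label{a}
\end{equation}
Let $J$ be the first integer $j\geq0$ with $\hS(e^j)\leq a$. Let $\widehat\alpha$ be the point of $[1/\gamma_+,1/\gamma_-]$ nearest to $\log(\hS(e^J)/\hS(e^{J+1}))$, and let $\widehat c:=\hS(e^J)e^{\widehat\alpha J}$. If one of these two values of $\hS$ is not positive, take $(\widehat c,\widehat\alpha):=(1,1/\gamma_+)$.

\begin{theorem}\label{T1}
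Let $a$ be given by \eqref{a}, and choose $q>\kappa$ and $\eta<s/(1+2s)$. In either scheme there is a constant $C$ such that, for all $K\geq2$ and $m\geq1$:
\begin{itemize}
\item[(i)] The above estimators satisfy $\sup_{Q\in\mathcal Q}\E\mathcal L_a\leq Ca^s$.
\item[(ii)] For every $R\geq2a^{-\gamma_+}$ and all estimators $\widehat\gamma$ and $\widehat\Pi_\rho(R)>0$, of whatever form,
\[
\sup_{Q\in\mathcal Q}\E|\widehat\gamma-\gamma|\geq a^s/C\qquad\text{and}\qquad\sup_{Q\in\mathcal Q}\E\,\mathcal E_a(R)\geq a^s/C.
\]
\end{itemize}
\end{theorem}

\noindent The term $K^{-s/(1+2s)}$ is the Hall--Welsh rate for $K$ uncensored observations. It does not involve $m$, because the losses of a group may all be equal. The other term is the cost of censoring. Additional groups reduce it logarithmically until $\log K$ reaches $m$. What remains then is a lack of identification.

\begin{corollary}\label{Cor}
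The supremum of $|\gamma-\gamma'|$ over all $Q,Q'\in\mathcal Q$ under which the observations of a group have the same law is of exact order $m^{-2\kappa s/(1+s)}$.
\end{corollary}

\noindent Under independence, the limits of uncensored claims only enter a factor of the likelihood that does not involve $F$. Here, discarding them lowers the exponent $\kappa$ from $p/(1-p)$ to $p$.\smallskip

\noindent The level \eqref{a} depends on $p$ and $s$. Raising the threshold reduces the error of the Pareto approximation but increases the relative censoring bias, so two unknown biases must be balanced. The statistic $\widehat\eps$ makes this possible. For $0\leq j\leq j_K:=\lceil\log K\rceil$, let
\[
w_j:=C_0\Bigl(\widehat\eps_++\sqrt{\hS(e^j)_+K^{-1}\log K}+K^{\eta-1}\log K\Bigr),
\]
where $C_0$ is a sufficiently large absolute constant. In the spirit of Lepski (1990), find the smallest $J\leq j_K$ for which some $(\widehat c,\widehat\alpha)\in[1/2,2]\times[1/\gamma_+,1/\gamma_-]$ satisfies
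\begin{equation}
\bigl|\widehat c\,e^{-\widehat\alpha j}-\hS(e^j)\bigr|\leq2w_j\quad\text{for }J\leq j\leq j_K.\label{fit}
\end{equation}
Use the lexicographically smallest such pair, or $(1,1/\gamma_+)$ if there is none. This rule does not involve $p$, $A$, $s$ or $B$.

\begin{theorem}\label{T2}
Let $K\geq2$ and $m\geq1$, in either scheme.
\begin{itemize}
\item[(i)] For every law $Q$, without \eqref{C} or \eqref{Hall}, there is an event of probability at least $1-1/K$ on which $|\hS(e^j)-\oF(e^j)|\leq w_j$ for $0\leq j\leq j_K$.
\item[(ii)] Whenever $\kappa<q$ and $\eta<s/(1+2s)$, the estimators defined by \eqref{fit} satisfy
\[
\sup_{Q\in\mathcal Q}\E\mathcal L_{a_*}\leq Ca_*^s,\qquad a_*:=\max\bigl\{(K/\log K)^{-1/(1+2s)},\ N^{-\kappa/(1+s)}\bigr\},
\]
with $C$ independent of $K$ and $m$.
\item[(iii)] Under the same conditions, for $Q\in\mathcal Q$ and on the event in (i), the index and premiums of any member of $\mathcal F(s)$ whose tail lies in the band also have error $\mathcal L_{a_*}\leq Ca_*^s$.
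\end{itemize}
\end{theorem}

\noindent Adaptation thus costs only a constant when the censoring term dominates $a_*$. In Scheme I, $q=2$ serves for all $p$. For given $\mathcal F(s)$, the band yields confidence intervals for $\gamma$ and $\Pi_\rho(R)$ which are valid for all censoring distributions and whose length adapts to $p$. We do not claim that the factor $\log K$ in the first term is optimal. For uncensored data, the price of adaptation in probability is an iterated logarithm (Carpentier and Kim, 2015).

\section{\textbf{Illustrative examples}}\label{sec3}

\noindent Ignoring the groups can give the wrong index. Let $p\gamma<\gamma'<\gamma$. Suppose that, for $x\geq1$, half of the groups have $\oF_i(x)=x^{-1/\gamma}$ and $\oG_i(x)=x^{-(1-p)/(p\gamma)}$, while the others have $\oF_i(x)=x^{-1/\gamma'}$ and no limits. Then \eqref{C} holds and $F$ has index $\gamma$. However, the pooled $Z$'s have index $\gamma'$ and their limiting uncensored proportion is $1$. The adapted Hill estimator targets the ratio of these two numbers, so high layers are underpriced by a power of $R$.\smallskip

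\noindent Averaging the Kaplan--Meier estimators of the groups leaves too large a bias. Suppose that $F_i$ is continuous and $\oF_i=\oH_i^{\,p}$. The indicators are then independent of the $Z$'s, and the expected mass that this average fails to allocate is $\prod_{n=1}^m(1-p/n)\sim m^{-p}/\Gamma(1-p)$, for every $K$. The bias of $\hS$ is $O(N^{-p})$, which is $O(m^{-2p})$ for large $K$.\smallskip

\noindent Table \ref{Tab} compares the two schemes for $s=1$ and the values of $p$ used by Soltane et al.\ (2016). Its entries are orders of magnitude read from Section \ref{sec2}, not simulation results.

\begin{table}[h]\centering
\begin{tabular}{c|cc|cc}\hline\hline
&\multicolumn{2}{c|}{unidentified range of $\gamma$}&\multicolumn{2}{c}{$m\log K$ needed for rate $K^{-1/3}$}\\
$p$&Scheme I&Scheme II&Scheme I&Scheme II\\\hline
$0.4$&$m^{-2/5}$&$m^{-2/3}$&$K^{5/3}$&$K$\\
$0.6$&$m^{-3/5}$&$m^{-3/2}$&$K^{10/9}$&$K^{4/9}$\\
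$0.8$&$m^{-4/5}$&$m^{-4}$&$K^{5/6}$&$K^{1/6}$\\\hline\hline
\end{tabular}
\medskip
\caption{Effect of recording the limits, for $s=1$.}\label{Tab}
\end{table}

\section{\textbf{Proofs}}\label{sec4}

\noindent We first collect some bounds used for both theorems. Constants denoted by $C$, or implied by $\asymp$, may depend on $p,A,s,B,\gamma_\pm,\rho,q,\eta$, but not on $K$, $m$ or $Q$. By definition, $d\leq m/2$, $e^{3d}\leq K^\eta$ and $mD\asymp N$.\smallskip

\noindent Let $(X,V)$ be the pair given by Proposition \ref{PV} and put $\vartheta:=\E\sum_{r=0}^db_{m,r}(V)$. By Lemma \ref{LP}, $\beta_0=1$ and $\beta_r=0$ for $r>d$. Hence
\[
\E\hS(x)=\oF(x)-\E[P(V);X>x],\qquad\eps:=\E\widehat\eps=\E P(V)+e^{-d}\vartheta.
\]
Since $P\geq0$ on $[0,1]$, we have for every $Q$
\begin{equation}
0\leq\oF(x)-\E\hS(x)\leq\eps.\label{bias}
\end{equation}
Under \eqref{C}, $\PP(V\leq t)\leq Ct^\kappa$. If $q>\kappa$, Lemma \ref{LP} then gives $\E P(V)\leq C(mD)^{-\kappa}$. Moreover, $\vartheta\leq2^d\E(1-V/2)^m\leq C2^dm^{-\kappa}$ and $(2/e)^d\leq CD^{-\kappa}$. Therefore
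\begin{equation}
\eps\leq CN^{-\kappa}.\label{eps}
\end{equation}
For one group, let $W:=\sum_{r\geq1}\omega_r((x,\infty))$ and $W':=\sum_{r=0}^du_r$, so that $\E W\leq\oF(x)$ and $\E W'=\vartheta\leq e^d\eps$. The summands $U$ and $U'$ that this group contributes to $\hS(x)$ and $\widehat\eps$ satisfy $|U|\leq W+e^dW'$ and $|U'|\leq2e^dW'$. By Proposition \ref{PV}(iii) and $0\leq u_0\leq1$, for every $Q$ and every integer $k\geq2$,
\begin{equation}
\E|U|^k\leq4^kk!\,\bigl(\oF(x)+K^\eta\eps\bigr)e^{(k-2)d},\qquad\E|U'|^k\leq4^kk!\,K^\eta\eps\,e^{(k-2)d}.\label{mom}
\end{equation}

\noindent Now let $F\in\mathcal F(s)$. By \eqref{Hall} and monotonicity, $\oF(x)\asymp x^{-\alpha}$ for $x\geq1$. For any level $a$ with $Ba^s\leq1/2$ and any $R\geq h=a^{-\gamma}$, integration of \eqref{Hall} gives
\[
\log\Pi_\rho(R)=\log\Bigl(\frac{\rho R}{\alpha-\rho}(cR^{-\alpha})^{1/\rho}\Bigr)+O(a^s).
\]
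Both $\alpha$ and $\widehat\alpha$ stay away from $\rho$. Consequently, if for some $j$ and $\xi$
\begin{equation}
|\widehat\alpha-\alpha|\leq\xi\quad\text{and}\quad\bigl|\log(\widehat c\,e^{-\widehat\alpha j})-\log(ce^{-\alpha j})\bigr|\leq\xi,\label{close}
\end{equation}
then, writing $|\log R-j|\leq\log(R/h)+|j-\log h|$, we obtain
\begin{equation}
\mathcal L_a\leq Ca^s+C\xi\,(1+|j-\log h|).\label{extra}
\end{equation}
As $\mathcal L_a\leq2$, we may assume in the upper bounds that $a$, or $a_*$, is smaller than any given constant.

\subsection{Proof of Theorem \ref{T1}(i)}
We have $N^{-\kappa}\leq a^{1+s}$, $K^{-1}\leq a^{1+2s}$ and $K^{\eta-1}\leq K^{-(1+s)/(1+2s)}\leq a^{1+s}$. Thus \eqref{bias}, \eqref{eps} and \eqref{mom} yield
\[
\E\bigl(\hS(x)-\oF(x)\bigr)^2\leq Ca^{2s}\bigl(a^2+a\oF(x)\bigr).
\]
Let $j_1$ be the first $j\geq0$ with $\oF(e^j)\leq a/2$, and let
\[
\xi_0:=\max_{0\leq j\leq j_1+1}\bigl|\hS(e^j)/\oF(e^j)-1\bigr|.
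\]
Since $\oF(e^j)\asymp ae^{\alpha(j_1-j)}$, bounding the maximum by a geometric sum gives $\E\xi_0^2\leq Ca^{2s}$. On the event $\xi_0\leq1/2$ we have $J\leq j_1$ and $\oF(e^J)\leq2a$, whence $|J-\log h|\leq C$. By \eqref{Hall} at $e^J$ and $e^{J+1}$, condition \eqref{close} holds there with $j=J$ and $\xi=C(\xi_0+a^s)$. The complementary event has probability at most $Ca^{2s}$, so \eqref{extra} completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{T1}(ii) and Corollary \ref{Cor}}
As in Hall and Welsh (1984), we change the index beyond a threshold. Put $\alpha:=1/\gamma_-$, $x_*:=(a/2)^{-\gamma_-}$, $\zeta:=c_1a^s$ with $c_1$ a small constant, and $\alpha':=\alpha(1-\zeta)$. For $x\geq1$ let
\[
\oF^{(0)}(x):=x^{-\alpha},\qquad\oF^{(1)}(x):=\begin{cases}x^{-\alpha},&x\leq x_*,\\(a/2)^\zeta x^{-\alpha'},&x>x_*.\end{cases}
\]
Take $c_1$ so small that $\alpha'\geq1/\gamma_+$, $\zeta\leq(1-p)/2$ and $\zeta\leq s\min(1,B)(a/2)^s$. Then $c':=(a/2)^\zeta\in[e^{-1/e},1]$. For $1\leq x\leq x_*$ and $y:=2x^{-\alpha}/a\geq1$,
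\[
0\leq x^{\alpha'}\oF^{(1)}(x)/c'-1=y^\zeta-1\leq(\zeta/s)y^s\leq Bx^{-s\alpha'}.
\]
So both cdf's belong to $\mathcal F(s)$. Their indices differ by at least $\gamma_-\zeta$. For $R\geq2a^{-\gamma_+}\geq x_*$, the logarithms of their premiums differ by
\[
\frac{\alpha\zeta}{\rho}\log\frac R{x_*}+\log\frac{\alpha-\rho}{\alpha'-\rho}\geq\zeta\Bigl(1+\log\frac R{x_*}\Bigr),
\]
while $1+\log(R/h)\leq2(1+\log(R/x_*))$ for both. By Le Cam's two-point argument, it suffices to find two laws satisfying \eqref{C}, with these portfolio cdf's, whose data distributions are within $1/2$ in total variation.\smallskip

\noindent The density $f:=dF^{(1)}/dF^{(0)}$ equals $1$ up to $x_*$. Beyond $x_*$ it equals $(1-\zeta)y^{-\zeta}$, where $y=2x^{-\alpha}/a$ is conditionally uniform on $(0,1)$ under $F^{(0)}$.\smallskip

\noindent If $a=K^{-1/(1+2s)}$, use groups without limits and with $F_i=\langle X_i\rangle$, where $X_i$ is drawn from $F^{(0)}$ or from $F^{(1)}$. The Kullback--Leibler divergence between the data distributions is $K(a/2)(-\log(1-\zeta)-\zeta)\leq c_1^2/2$, and Pinsker's inequality applies.\smallskip

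\noindent If $a=N^{-\kappa/(1+s)}$, let $\Lambda:=\max(f,1/f)$. Beyond $x_*$ we have $\Lambda\leq2y^{-\zeta}$ and $|f-1|\leq\Lambda\zeta(2+\log(1/y))$. Since $\zeta/(1-p)\leq1/2$,
\[
\int|f-1|\Lambda^{p/(1-p)}dF^{(0)}\leq Ca\zeta=Cc_1N^{-\kappa},
\]
with $C$ depending on $p$ only. For small $c_1$, Proposition \ref{PH} provides the two laws. This proves (ii).\smallskip

\noindent For the corollary, fix $m$ and take $K$ so large that $\log(eK)\geq m$ and $a=m^{-2\kappa/(1+s)}$. The two laws just obtained then give identical data distributions, which proves the lower bound. Conversely, if $Q$ and $Q'$ give the same data distribution, then $|\gamma-\gamma'|\leq\E|\widehat\gamma-\gamma|+\E|\widehat\gamma-\gamma'|\leq2Ca^s$ by (i).\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}
We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\E|U|^k\leq k!\,\sigma^2b^{k-2}/2$ for all $k\geq2$, then the mean of $K$ independent copies of $U$ is within $\sqrt{2\sigma^2t/K}+bt/K$ of $\E U$, with probability at least $1-2e^{-t}$.\smallskip

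\noindent Take $t=4\log K$ and put $K':=K/\log K$ and $\phi:=K^\eta/K'$. By \eqref{bias} and \eqref{mom}, outside an event of probability at most $2(j_K+2)K^{-4}\leq1/K$, we have for all $j\leq j_K$
\[
|\widehat\eps-\eps|\leq C\bigl(\sqrt{\eps\phi}+\phi\bigr),\qquad|\hS(e^j)-\oF(e^j)|\leq C\overline w_j,
\]
where $\overline w_j:=\eps+(\oF(e^j)/K')^{1/2}+\phi$ and the constants are absolute. The first inequality gives $\widehat\eps_++\phi\asymp\eps+\phi$. As $1/K'\leq\phi$, the second gives $\hS(e^j)_++\eps+\phi\asymp\oF(e^j)+\eps+\phi$. Hence $w_j/C_0\asymp\overline w_j$, again with absolute constants, and (i) holds for $C_0$ large enough. We work on this event from now on.\smallskip

\noindent For (ii), let $a_0:=\max\{\eps^{1/(1+s)},(K')^{-1/(1+2s)}\}$. Then $a_0\leq Ca_*$ by \eqref{eps}, and $\phi\leq Ca_0^{1+s}$ because $\eta<s/(1+2s)$. Let $j_0$ be the first $j\geq0$ with $e^{-\alpha j}\leq c_2a_0$, where $c_2<1$ is a small constant. Considering in turn the two possible values of $a_0$, we get for $j_0\leq j\leq j_K$
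\[
|\oF(e^j)-ce^{-\alpha j}|\leq2Be^{-(1+s)\alpha j}\leq2B\sqrt{c_2}\,\bigl(\eps+(e^{-\alpha j}/K')^{1/2}\bigr)\leq w_j.
\]
Since $a_*$ is small, $K$ is large, and $j_0+1\leq(1+2s)^{-1}\log K+C\leq j_K$. The true pair $(c,\alpha)$ therefore satisfies \eqref{fit} from $j_0$ on, so that $J\leq j_0$. For $j=j_0$ and $j=j_0+1$, it follows that
\[
|\widehat c\,e^{-\widehat\alpha j}-ce^{-\alpha j}|\leq4w_j\leq Ca_0^{1+s},\qquad\text{while }ce^{-\alpha j}\asymp a_0.
\]
Thus \eqref{close} holds with $j=j_0$ and $\xi=Ca_0^s$. By \eqref{extra},
\[
\mathcal L_{a_*}\leq Ca_*^s+Ca_0^s\bigl(1+|\log(a_*/a_0)|\bigr)\leq Ca_*^s.
\]
The excluded event contributes at most $2/K\leq Ca_*^s$ to the expectation.\smallskip

\noindent For (iii), let $F'\in\mathcal F(s)$, with parameters $(c',\alpha')$, lie in the band. At $e^{j_0}$ and $e^{j_0+1}$ its tail is within $Ca_0^{1+s}$ of $\oF$, hence of order $a_0$. By \eqref{Hall} for both cdf's, $(c',\alpha')$ satisfies \eqref{close} with $\xi=Ca_0^s$. In particular $h^{-\alpha'}\leq Ca_*$ for $h=a_*^{-\gamma}$. So, for $R\geq h$, the premium of $F'$ is within a factor $1+O(a_*^s)$ of the one computed from $(c',\alpha')$, and we conclude as in (ii).\hfill$\Box$

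\section{\textbf{Appendix}}

\noindent For claims $z_1\geq\dots\geq z_n$ listed as in \eqref{rec}, the Kaplan--Meier measure is
\[
\sum_{j=1}^n\frac{\delta_{(j)}}{j}\prod_{l=j+1}^n\Bigl(1-\frac{\delta_{(l)}}{l}\Bigr)\langle z_j\rangle.
\]
Its mass is at most one. Let $M_{n,k}$ be the average of the Kaplan--Meier measures of all subsamples of size $k$, with $M_{n,0}:=0$. Let $g_{n,k,r}:=\binom{n-r}k/\binom nk$ be the probability that such a subsample avoids $r$ given claims.

\begin{lemma}\label{LK}
For $0\leq k\leq n$,
\begin{equation}
M_{n,k}=\sum_{r=1}^n(1-g_{n,k,r})\,\omega_r^{(n)}.\label{id}
\end{equation}
In particular, the nonnegative measures $\omega_r^{(n)}$ add up to the Kaplan--Meier measure. Moreover, $\omega_r^{(n)}$ charges a point $z$ only if $r\geq\#\{j\leq n:z_j\geq z\}$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $k=0$ being trivial. Put $\delta:=\delta_{(n)}$. Adding the lowest claim $z_n$ to a subsample of size $k-1$ multiplies its Kaplan--Meier measure by $1-\delta/k$ and adds $(\delta/k)\langle z_n\rangle$. Hence
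\[
M_{n,k}=\frac{n-k}nM_{n-1,k}+\frac{k-\delta}nM_{n-1,k-1}+\frac\delta n\langle z_n\rangle,
\]
where terms with the factor $n-k$ are omitted if $k=n$. For $r<n$,
\[
\frac{n-k}ng_{n-1,k,r}+\frac kng_{n-1,k-1,r}=g_{n,k,r},\qquad\frac{g_{n-1,k-1,r}}n=\frac{g_{n,k,r}}{n-r}.
\]
The coefficient of $\omega_r^{(n-1)}$ in $M_{n,k}$ is therefore
\[
\Bigl(1-\frac\delta{n-r}\Bigr)(1-g_{n,k,r})+\frac{\delta r}{n(n-r)}.
\]
As $g_{n,k,n}=0$, comparison with \eqref{rec} gives \eqref{id}.

Mass at $z$ is created only at the steps of \eqref{rec} that treat uncensored claims equal to $z$. These steps are consecutive, the last one has index $\#\{j\leq n:z_j\geq z\}$, and each of them sets the measure with the preceding index to zero. Later steps only pass mass to larger indices. This proves the last assertion.
\end{proof}

\noindent The next result says that, on average, every loss behaves like a species which each of the $m$ claims detects with some latent probability $V$.

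\begin{proposition}\label{PV}
In either scheme and for every $Q$, there is a random pair $(X,V)$, with $X\sim F$ and $0\leq V\leq1$, such that:
\begin{itemize}
\item[(i)] $\E\omega_r(I)=\E[b_{m,r}(V);X\in I]$ for $1\leq r\leq m$ and all Borel sets $I$, and $\E u_0=\E(1-V)^m$.
\item[(ii)] Under \eqref{C}, $\PP(V\leq t)\leq A^{\kappa/p}t^\kappa$ for all $t\geq0$.
\item[(iii)] If $W$ is the sum of $\omega_r(I)$ over any fixed set of indices $r\geq1$, then $\E W^k\leq k!\,\E W$ for all integers $k\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to argue for a fixed pair $(F_1,G_1)$ and then to mix over $Q$.

\emph{Scheme II.} Take $X\sim F_1$ and $V:=\oG_1(X-)$. Given the limits, $\omega_r(I)$ has mean $F_1\{x\in I:n_Y(x)=r\}$ and $u_0$ has mean $F_1\{x:n_Y(x)=0\}$. Since $n_Y(x)$ is binomial with parameters $m$ and $\oG_1(x-)$, we get (i). Condition \eqref{C} implies $\oF_1(x-)\leq A^{\kappa/p}\oG_1(x-)^\kappa$. Applying this on the half-line $\{x:\oG_1(x-)\leq t\}$ gives (ii). Given the limits, $W$ is a sum of independent variables with values in $[0,1]$, and its mean $\mu$ is at most $1$. In the expansion of its $k$th moment, each of the at most $k!$ partitions of the $k$ factors contributes at most $\mu$. This gives (iii).

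\emph{Scheme I.} Here (iii) follows from $W\leq1$. Let $\mu_n$ be the expected Kaplan--Meier measure of $n$ independent claims from $(F_1,G_1)$, and let $\mu_{n,r}$ be the expectation of $\omega_r^{(n)}$ for this sample. By \eqref{id},
\begin{equation}
\mu_k=\sum_{r=1}^n(1-g_{n,k,r})\,\mu_{n,r}\leq\mu_n,\qquad k\leq n.\label{mu}
\end{equation}
These measures are carried by $\mathcal O:=\{x:\oH_1(x-)>0\}$. The Kaplan--Meier cdf is consistent at each $x\in\mathcal O$, for arbitrary $F_1$ and $G_1$ (see Gill, 1994). So $\mu_n$ increases to the restriction of $F_1$ to $\mathcal O$.

The measures $\sum_r\mu_{n,r}\otimes\langle r/n\rangle$ on $[0,\infty)\times[0,1]$ are therefore tight. Take a weak limit point and add $F_1|_{\mathcal O^c}\otimes\langle0\rangle$. This is the law of a pair $(X,V)$ with $X\sim F_1$. Since $\max_r|g_{n,k,r}-(1-r/n)^k|\to0$, relation \eqref{mu} gives
\begin{equation}
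\mu_k(I)=\E[1-(1-V)^k;X\in I],\qquad k\geq1.\label{species}
\end{equation}
These moments and $F_1$ determine the law of $(X,V)$, which thus depends measurably on $(F_1,G_1)$.

We have $1-(1-v)^k=\sum_{r=1}^m(1-g_{m,k,r})b_{m,r}(v)$ for $k\leq m$. The matrix $(1-g_{m,k,r})_{1\leq k,r\leq m}$ is invertible, because its last row consists of ones and $g_{m,k,r}\neq0$ exactly when $r\leq m-k$. Comparing \eqref{mu} for $n=m$ with \eqref{species} gives the first part of (i). The second part is \eqref{species} with $k=m$.

Finally, let $x\in\mathcal O$, and let $r_x$ be the number of the $n$ claims that are at least $x$. By Lemma \ref{LK}, and because $g_{n,k,r}$ decreases in $r$,
\[
(\mu_n-\mu_k)([0,x])\leq\E g_{n,k,r_x}=\bigl(1-\oH_1(x-)\bigr)^k.
\]
Letting $n\to\infty$ shows that $\E[(1-V)^k;X\leq x]$ obeys the same bound for every $k$. Hence $V\geq\oH_1(x-)$ almost surely on $\{X\leq x\}$, and this is trivial for $x\notin\mathcal O$. Letting $x$ range over the rationals and the atoms of $H_1$, we get $V\geq\oH_1(X-)$. Thus $\PP(V\leq t)\leq F_1\{x:\oH_1(x-)\leq t\}\leq At^p$ under \eqref{C}.
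\end{proof}

\begin{lemma}\label{LP}
For $0<v\leq1$, we have $0\leq P(v)\leq\min\{1,4q/(mDv)\}^q$. Moreover, $\beta_0=1$, $|\beta_r|\leq e^d$ for $r\leq d$, and $\beta_r=0$ for $r>d$.
\end{lemma}

\begin{proof}
Put $y:=v/\Delta$, so that $1/(D^2y)=4q/(mDv)$. If $y=\sin^2z\leq1$, then $\varphi(v)=(\sin Dz/(D\sin z))^2\leq\min\{1,1/(D^2y)\}$, and $\varphi(0)=1$. If $y>1$, then $|T_D(1-2y)|\leq(4y)^D\leq e^{2Dy}$, so that $\varphi(v)^q\leq(D^2y)^{-q}e^{mv/2}$. Since $q$ is even and $(1-v)^{m-d}\leq e^{-mv/2}$, the bounds on $P$ follow.

Write $\varphi(v)^q=\sum_{j=0}^da_jv^j$. Then $\beta_r=0$ for $r>d$, and for $r\leq d$
\[
\beta_r=\sum_{j\leq r}a_j\binom{d-j}{r-j}\Big/\binom mr,\qquad\binom{d-j}{r-j}\leq\binom{m-j}{r-j}\leq\Bigl(\frac dm\Bigr)^j\binom mr.
\]
All zeros of $\varphi$ are real and positive, so the $a_j$ alternate in sign and $|\beta_r|\leq\varphi(-d/m)^q$. Define $z\geq0$ by $\sinh^2z=d/(m\Delta)\leq1/4$. Then
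\[
\varphi(-d/m)=\Bigl(\frac{\sinh Dz}{D\sinh z}\Bigr)^2\leq e^{2(D-1)z}\leq e^{D-1}.\qedhere
\]
\end{proof}

\noindent The last result is the counterpart of \eqref{eps}. It allows an unbounded likelihood ratio, as is needed to change the tail index.

\begin{proposition}\label{PH}
Let $F^{(0)}$ be a continuous cdf on $[0,\infty)$ with median $x_0$. Let the cdf $F^{(1)}$ have a density $f>0$ with respect to $F^{(0)}$, with $f=1$ on $[0,x_0]$, and put $\Lambda:=\max(f,1/f)$. In either scheme there is $c_p>0$, depending only on $p$, with the following property. If
\[
\int|f-1|\,\Lambda^{p/(1-p)}dF^{(0)}\leq c_pN^{-\kappa},
\]
then there are laws $Q^{(0)}$ and $Q^{(1)}$ which satisfy \eqref{C} with $A=1$, have portfolio cdf's $F^{(0)}$ and $F^{(1)}$, and give data distributions within $1/2$ in total variation. These distributions coincide if $\log(eK)\geq m$.
\end{proposition}

\begin{proof}
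Let $l:=\min\{m,\lceil\log(eK)\rceil\}$, $c_0:=\min\{2^{-1/(1-p)},1/(2e^2)\}$ and $v_0:=c_0/(ml)$, so that $v_0\geq c_0/(2N)$. We write $|\cdot|$ for the total mass of a positive measure.\smallskip

\emph{Step 1: interpolation weights.} For $0<\theta\leq1/38$, consider the nodes $\theta v_0$, $v_0/2$ and $j^2v_0$, $1\leq j\leq l$. All lie in $(0,c_0]$. Give the node $v$ the Lagrange weight $\prod_{v'\neq v}v'/(v'-v)$. The resulting signed measure $\lambda=\lambda_+-\lambda_-$ satisfies
\begin{equation}
\int d\lambda=1,\qquad\int v^kd\lambda=0\quad\text{for }1\leq k\leq l+1.\label{match}
\end{equation}
The weight of $\theta v_0$ is positive. In absolute value, that of $v_0/2$ is at most $4\theta\prod_{j\geq1}(1-1/(2j^2))^{-1}\leq12\theta$, and that of $j^2v_0$ equals
\[
\frac\theta{j^2-\theta}\cdot\frac1{2j^2-1}\cdot\frac{2\,(l!)^2}{(l-j)!\,(l+j)!}\leq\frac{3\theta}{j^4}.
\]
Hence $|\lambda_-|\leq16\theta$, $|\lambda_+|+|\lambda_-|\leq2$ and $\overline v:=\int v\,d\lambda_+=\int v\,d\lambda_-\leq11\theta v_0$.\smallskip

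\emph{Step 2: a family of groups.} Choose $x_1$ with $F^{(0)}(x_1)=1/4$. Let $L$ and $L_*$ be $F^{(0)}$ conditioned on $[0,x_1]$ and on $(x_1,x_0]$. Put $t:=(\theta v_0)^\kappa/2$. For a node $v$ and a law $\Phi$ on $(x_1,\infty)$, a group of type $(v,\Phi)$ has limits in $\{x_1,\infty\}$ and
\[
\begin{array}{lll}
F_i=(1-t-v)L+(t+v)\Phi,&\PP(Y=\infty)=v/(t+v)&\text{in Scheme I,}\\[2pt]
F_i=(1-t)L+t\Phi,&\PP(Y=\infty)=v&\text{in Scheme II.}
\end{array}
\]
We have $t+v\leq v^p$ in Scheme I and $t\leq(tv)^p$ in Scheme II, so \eqref{C} holds with $A=1$. In both schemes, the law of one observed claim has the form $\nu+v\nu_\Phi$. Here $\nu$ is a probability measure that depends on neither $v$ nor $\Phi$, and $\nu_\Phi$ is a signed measure, free of $v$, of variation norm at most $2$.\smallskip

\emph{Step 3: the two portfolios.} For $x>x_0$, take $\theta=(38\Lambda(x))^{-1/(1-p)}$ in Scheme I and $\theta=(38\Lambda(x))^{-1}$ in Scheme II. In both cases
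\[
t=t(x)=\tfrac12v_0^\kappa\,(38\Lambda(x))^{-p/(1-p)}.
\]
Let $\Gamma_x^+$ be the measure on group types that gives weight $\lambda_+(\{v\})$ to $(v,\langle x\rangle)$ and $\lambda_-(\{v\})$ to $(v,L_*)$. Define $\Gamma_x^-$ by exchanging $\lambda_+$ and $\lambda_-$. Apart from a common multiple of $L$, the integrals of $F_i$ against $\Gamma_x^+$ and $\Gamma_x^-$ are
\[
(t+\sigma)\langle x\rangle+\sigma L_*\qquad\text{and}\qquad\sigma\langle x\rangle+(t+\sigma)L_*,
\]
where $\sigma:=t|\lambda_-|+\overline v$ in Scheme I and $\sigma:=t|\lambda_-|$ in Scheme II. By Step 1, $\sigma/t$ is at most $38\theta^{1-p}$ and $16\theta$ respectively. So $\sigma/t\leq1/\Lambda(x)$ in both schemes.

Let $d\tau:=|f-1|\,t^{-1}dF^{(0)}$. For $c_p$ small enough, $|\tau|\leq1/8$. Put
\[
\Gamma^{(1)}:=\int_{f>1}\Gamma_x^+\,\tau(dx)+\int_{f<1}\Gamma_x^-\,\tau(dx),
\]
and define $\Gamma^{(0)}$ by exchanging the superscripts $\pm$. These two measures have the same mass, which is at most $1/4$. Let $\Psi^{(0)}$ and $\Psi^{(1)}$ be the integrals of $F_i$ against them. Then
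\[
\Psi^{(1)}-\Psi^{(0)}=\int\bigl(\langle x\rangle-L_*\bigr)(f(x)-1)\,dF^{(0)}(x)=F^{(1)}-F^{(0)}.
\]
We check that the common remainder $\Psi:=F^{(0)}-\Psi^{(0)}=F^{(1)}-\Psi^{(1)}$ is nonnegative. On $[0,x_0]$, $F^{(0)}$ equals $(L+L_*)/4$, while $\Psi^{(0)}$ is a combination of $L$ and $L_*$ of mass at most $1/4$. On $\{f>1\}$, the density of $\Psi^{(0)}$ with respect to $F^{(0)}$ is $(f-1)\sigma/t\leq1$. On $\{f<1\}$, that of $\Psi^{(1)}$ is $(1-f)\sigma/t\leq f$. Elsewhere $\Psi^{(0)}$ vanishes.

Add to both $\Gamma^{(0)}$ and $\Gamma^{(1)}$, with weight $|\Psi|$, the group with loss distribution $\Psi/|\Psi|$ and no limits. This gives probability laws $Q^{(0)}$ and $Q^{(1)}$ with the required portfolio cdf's.\smallskip

\emph{Step 4: the data.} The two laws of the observations of one group differ by
\[
\int\operatorname{sign}(f(x)-1)\int\bigl\{(\nu+v\nu_{\langle x\rangle})^{\otimes m}-(\nu+v\nu_{L_*})^{\otimes m}\bigr\}\,\lambda(dv)\,\tau(dx),
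\]
where $\lambda$ and the $\nu$'s depend on $x$ through $\theta$ and $t$. The expression in braces is a polynomial in $v$ of degree at most $m$, without constant term. Its $k$th coefficient has norm at most $2(2m)^k/k!$. By \eqref{match}, the terms with $k\leq l+1$ integrate to zero, so the difference vanishes if $l=m$. Otherwise $l\geq\log(eK)$. Since every node is at most $c_0l/m$, the norm of the difference is then at most
\[
4|\tau|\sum_{k\geq l+2}\frac{(2c_0l)^k}{k!}\leq\frac12\sum_{k\geq l+2}e^{-k}\leq\frac1{2K}.
\]
Summing over the $K$ independent groups completes the proof.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10, 151--174.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

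Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Gill, R.D. (1994). Lectures on survival analysis. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XXII}, Lecture Notes in Math. 1581. Springer.

Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Huang, X. and Wolfe, R.A. (2002). A frailty model for informative censoring. \emph{Biometrics} 58, 510--520.

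Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 457--481.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Peterson, A.V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proc. Natl. Acad. Sci. USA} 73, 11--13.

Soltane, L., Meraghni, D. and Necir, A. (2016). Statistical estimate of the proportional hazard premium of loss under random censoring. arXiv:1602.02605.

Stupfler, G. (2019). On the study of extremes with dependent random right-censoring. \emph{Extremes} 22, 97--129.

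Stute, W. (1994). The bias of Kaplan--Meier integrals. \emph{Scand. J. Statist.} 21, 475--484.

Stute, W. and Wang, J.-L. (1994). The jackknife estimate of a Kaplan--Meier integral. \emph{Biometrika} 81, 602--606.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bull.} 26, 71--92.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.

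Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E.H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zheng, M. and Klein, J.P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.

}
\end{document}
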